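\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\mc}{\mathcal}
\newcommand{\DCG}{\mathrm{DCG}}
\newcommand{\IDCG}{\mathrm{IDCG}}
\newcommand{\NDCG}{\mathrm{NDCG}}

\title{A Short Proof of the Consistent Distinguishability of NDCG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ranking measure is useful only if its verdict on two ranking functions is stable from one large dataset to the next. Wang et al.\ (2013) proved that Normalized Discounted Cumulative Gain (NDCG) with logarithmic discount has this property, called \emph{consistent distinguishability}, whenever the two functions have different, H\"older continuous relevance curves. We give a short proof of their theorem. It rests on two observations: DCG is a nonnegative combination of top-$r$ relevance totals, and the logarithmic discount is a mixture of power discounts. The first reduces all the probability to Hoeffding's inequality. The second reduces the comparison to the sign of one analytic function just to the right of zero. The proof needs no continuity assumption, covers graded relevance without change, and also yields distinguishability in expectation.
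\end{abstract}

\section{Introduction}\label{section:Introduction}

Search engines and recommendation systems are commonly compared by the Normalized Discounted Cumulative Gain (NDCG) of J\"arvelin and Kek\"al\"ainen \citep{JK02}. In its standard form, this measure weights the relevance of the object at rank $r$ by $1/\log(1+r)$, adds up the results, and divides by the largest attainable sum.

Wang et al.\ \citep{Wang13} studied this measure on $n$ i.i.d.\ objects. They found that it tends to $1$ for every ranking function. Their main theorem (Theorem 2 of \citep{Wang13}) says that it separates ranking functions all the same. Call the expected relevance at each score quantile the \emph{relevance curve} of a ranking function. If two functions have different H\"older continuous curves, then with overwhelming probability one of them, fixed in advance, has the larger NDCG at all large sample sizes.

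The only earlier proof that we know is the original one. It compares NDCG with a deterministic integral, the pseudo-expectation, by locating every order statistic of the scores, using H\"older continuity to pass from scores to relevance, and estimating the normalizing factor. It then expands the difference of two pseudo-expectations in powers of $1/\log n$, bounds the remainder at every order, and finds a nonzero coefficient from the completeness of the Laguerre polynomials. This takes two key lemmas and five technical claims. A companion statement about expectations takes one more lemma and three more claims.

Concentration of ranking criteria has also been studied through linear rank statistics. Cl\'emen\c{c}on, Limnios and Vayatis \citep{CLV21} obtain bounds that are uniform over classes of ranking functions. Their linearization assumes smooth densities and a fixed smooth score-generating function, whereas for NDCG that function varies with $n$. This leaves two questions about the theorem of \citep{Wang13}.

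\begin{itemize}
\item Does regularity of the relevance curves play any real role?
\item Can the winner be determined without an expansion to arbitrary order?
\end{itemize}

\subsection{Our Results}

We prove the theorem with neither regularity nor expansion. Both ranking functions share one normalizing factor, so we work with the unnormalized measure, DCG, in two steps.

First, DCG is a nonnegative combination of the total relevances of the top $r$ objects, and the weights have a bounded sum. Each total is close to a sum of independent bounded variables. Hence DCG stays within roughly $\sqrt n$ of an explicit integral, whatever the relevance curve is.

Second, we write
\begin{equation}\label{eq:mixture}
\frac{1}{\log z}=\int_0^\infty z^{-t}\ud t \qquad (z>1).
\end{equation}
This turns the difference of the two integrals into $\int_0^\epsilon n^{1-t}M(t)\ud t+O(n^{1-\epsilon})$, where $M$ is analytic and not identically zero. For small $\epsilon$ the function $M$ has one sign on $(0,\epsilon]$. There is then no cancellation, and the main term beats both the error term and the random fluctuations.

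Several of these ideas come from earlier work. The division into a concentration step and a separation step, linked by a pseudo-expectation, is that of \citep{Wang13}. The description of DCG by top-$r$ totals is known in information retrieval; see Carterette \citep{Carterette11}. These totals are partial sums of induced order statistics \citep{Bhattacharya74}, and trading an empirical quantile for the true one is a standard device, used for ranking by Cl\'emen\c{c}on and Vayatis \citep{CV07}. Identity (\ref{eq:mixture}) is classical, as is the principle behind Watson's lemma that a Laplace integral is governed by its integrand near zero. Our contribution is to combine them into a short proof. Beyond basic integration theory, the proof quotes only Hoeffding's inequality, the Weierstrass approximation theorem, and the fact that a nonzero holomorphic function has isolated zeros.

Section \ref{section:Preliminaries} fixes the setting and Section \ref{section:Main} states the results. Appendix \ref{section:key} derives them from two key lemmas, which are proved in Appendix \ref{section:proofs}.

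\section{Preliminaries}\label{section:Preliminaries}

We adopt the model and notation of \citep{Wang13}. The pairs $(x_1,y_1),(x_2,y_2),\ldots$ are independent copies of a random pair $(X,Y)$ in $\mc X\times\mc Y$, and $S_n$ consists of the first $n$ of them. Here $x_j$ is an object and $y_j$ is its relevance. We take $\mc Y\subseteq[0,1]$. This covers every finite set of nonnegative grades, because NDCG is unchanged when all grades are multiplied by a positive constant.

A ranking function is a measurable map $f:\mc X\to\mathbb R$. Listing $S_n$ by decreasing score $f(x_j)$ puts the relevances in an order that we denote by $y^f_{(1)},\ldots,y^f_{(n)}$.

\begin{definition}
For a nonnegative, nonincreasing discount $D$ on the positive integers, set
\[
\DCG_D(f,S_n)=\sum_{r=1}^n y^f_{(r)}D(r),\qquad
\NDCG_D(f,S_n)=\frac{\DCG_D(f,S_n)}{\IDCG_D(S_n)},
\]
where $\IDCG_D(S_n)=\max_{f'}\DCG_D(f',S_n)$. The choice $D(r)=1/\log(1+r)$, with the natural logarithm, gives \emph{standard} NDCG.
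\end{definition}

If the denominator is zero, NDCG may be given any value in $[0,1]$.

\begin{definition}
The \emph{canonical version} of $f$ is $\tilde f(x)=\Pr[f(X)\le f(x)]$. The \emph{relevance curve} of $f$ is $\overline y^f(s)=\mathbb E[Y\mid \tilde f(X)=s]$, $s\in[0,1]$.
\end{definition}

As in \citep[Lemma 1]{Wang13}, $\tilde f(X)$ is uniform on $[0,1]$ throughout. This amounts to the convention, implicit there, that $f(X)$ has no atoms, so that ties have probability zero.

Hoeffding's inequality \citep{Hoeffding63} will be used in the following form. If $Z$ is a sum of $n$ independent random variables with values in $[0,1]$, then
\begin{equation}\label{eq:hoeffding}
\Pr\big[|Z-\mathbb E Z|>\lambda\big]\le 2e^{-2\lambda^2/n}\qquad(\lambda>0).
\end{equation}

\section{Main Results}\label{section:Main}

Section \ref{subsection:standard} states the theorem for binary relevance, the case written out in \citep{Wang13}. Section \ref{subsection:general} gives the general and quantitative form that the proof delivers.

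\subsection{Standard NDCG}\label{subsection:standard}

A function of $N$ is \emph{negligible} if, for every $c$, it is eventually smaller than $N^{-c}$.

\begin{definition}[\citep{Wang13}]
A ranking measure $\mc M$ \emph{consistently distinguishes} $f_0$ and $f_1$ if, for some $b\in\{0,1\}$,
\[
1-\Pr\big[\mc M(f_b,S_n)>\mc M(f_{1-b},S_n)\text{ for all }n\ge N\big]
\]
is a negligible function of $N$. It distinguishes them \emph{in expectation} if, for some $b\in\{0,1\}$, we have $\mathbb E[\mc M(f_b,S_n)]>\mathbb E[\mc M(f_{1-b},S_n)]$ for all large $n$.
\end{definition}

\begin{theorem}\label{theorem:main}
Let $\mc Y=\{0,1\}$, so that $\overline y^{f_i}(s)=\Pr[Y=1\mid\tilde f_i(X)=s]$. If $\overline y^{f_0}$ and $\overline y^{f_1}$ differ on a set of positive measure, then standard NDCG consistently distinguishes $f_0$ and $f_1$.
\end{theorem}

See Appendix \ref{section:key} for the proof. This is Theorem 2 of \citep{Wang13} with the hypothesis of H\"older continuity removed.

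\subsection{Results for General $\mc Y$}\label{subsection:general}

The next theorem contains Theorem \ref{theorem:main}. It also contains Theorem 14 of \citep{Wang13}, which adds the statement about expectations.

\begin{theorem}\label{theorem:general}
Let $\mc Y\subseteq[0,1]$ and $D(r)=1/\log(1+r)$. Suppose that $\overline y^{f_0}$ and $\overline y^{f_1}$ differ on a set of positive measure. Then there is $b\in\{0,1\}$ such that, for every $\epsilon\in(0,\frac12)$ and all sufficiently large $n$,
\begin{equation}\label{eq:quantitative}
\Pr\Big[\NDCG_D(f_b,S_n)-\NDCG_D(f_{1-b},S_n)\ge \tfrac16 n^{-\epsilon}\Big]\ge 1-8n\,e^{-n^{1-2\epsilon}/32}.
\end{equation}
In particular, standard NDCG distinguishes $f_0$ and $f_1$ both consistently and in expectation.
\end{theorem}

The proof also identifies the winner. It is the function $f$ for which $\int_0^1\overline y^f(s)(1-s)^{-\beta}\ud s$ is larger for all small $\beta>0$. For continuous curves, Theorem 3 of \citep{Wang13} shows that this integral is proportional to the limit of NDCG with discount $r^{-\beta}$. So on any given pair, the logarithmic discount eventually agrees with every sufficiently slow power discount.

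\appendix

\section{Proof of Theorems \ref{theorem:main} and \ref{theorem:general}: the Key Lemmas}\label{section:key}

We use a variant of the unnormalized pseudo-expectation of \citep{Wang13}, in which the rank is rounded up to an integer.

\begin{definition}
The \emph{pseudo-expectation} of $\DCG_D(f,S_n)$ is
\[
A_n(f)=n\int_0^1\overline y^f(1-u)\,D(\lceil nu\rceil)\ud u .
\]
\end{definition}

The first lemma bounds the distance from DCG to its pseudo-expectation. The second shows that the pseudo-expectations of two different curves are much farther apart than that.

\begin{lemma}\label{lemma:concentration}
For every nonnegative, nonincreasing discount $D$, every ranking function $f$, and all $n\ge1$ and $\lambda>0$,
\[
\Pr\big[|\DCG_D(f,S_n)-A_n(f)|>2D(1)\lambda\big]\le 4n\,e^{-2\lambda^2/n}.
\]
\end{lemma}

\begin{lemma}\label{lemma:separation}
Under the hypotheses of Theorem \ref{theorem:general}, there is $b\in\{0,1\}$ such that, for every $\epsilon>0$ and all sufficiently large $n$,
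\[
A_n(f_b)-A_n(f_{1-b})\ge n^{1-\epsilon}.
\]
\end{lemma}

\begin{proof}[Proof of Theorems \ref{theorem:main} and \ref{theorem:general}]
Take $b$ from Lemma \ref{lemma:separation}, and apply Lemma \ref{lemma:concentration} to $f_0$ and $f_1$ with $\lambda=n^{1-\epsilon}/8$. Note that $D(1)=1/\log2<3/2$. For large $n$, outside an event of probability at most $q_n=8n\,e^{-n^{1-2\epsilon}/32}$,
\[
\DCG_D(f_b,S_n)-\DCG_D(f_{1-b},S_n)\ge n^{1-\epsilon}-6\lambda=\tfrac14n^{1-\epsilon}.
\]
When this holds, the common denominator $\IDCG_D(S_n)$ lies in $(0,3n/2]$. Dividing by it gives (\ref{eq:quantitative}).

Now fix $\epsilon=1/4$. The tail $\sum_{n\ge N}q_n$ is negligible, so a union bound gives consistent distinguishability. Since NDCG lies in $[0,1]$, the expected difference of the two NDCG values is at least $(1-q_n)n^{-1/4}/6-q_n$, which is positive for large $n$.
\end{proof}

\section{Proofs of the Key Lemmas in Appendix \ref{section:key}}\label{section:proofs}

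\begin{proof}[Proof of Lemma \ref{lemma:concentration}]
The variables $U_j=1-\tilde f(x_j)$ are independent and uniform on $[0,1]$, and $f$ lists the objects by increasing $U_j$. Put $C_0=0$ and, for $1\le r\le n$,
\[
C_r=\sum_{k=1}^r y^f_{(k)},\qquad
c_r=n\int_0^{r/n}\overline y^f(1-u)\ud u,\qquad
N_r=\sum_{j=1}^n\mathbb I[U_j\le r/n].
\]
The objects with $U_j\le r/n$ are exactly the top $N_r$, so $C_{N_r}=\sum_{j=1}^n y_j\,\mathbb I[U_j\le r/n]$. Thus $N_r$ and $C_{N_r}$ are each a sum of $n$ independent $[0,1]$-valued variables, with means $r$ and $c_r$ respectively. By (\ref{eq:hoeffding}), with probability at least $1-4n\,e^{-2\lambda^2/n}$ all these $2n$ sums are within $\lambda$ of their means. As relevances lie in $[0,1]$, we then have, for every $r$,
\begin{equation}\label{eq:totals}
|C_r-c_r|\le|C_r-C_{N_r}|+|C_{N_r}-c_r|\le|r-N_r|+\lambda\le2\lambda .
\end{equation}

Let $w_r=D(r)-D(r+1)$ for $r<n$, and $w_n=D(n)$. These weights are nonnegative, and $\sum_{r=k}^n w_r=D(k)$. Exchanging the order of summation, and using that $u\le r/n$ means $\lceil nu\rceil\le r$, we get
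\[
\sum_{r=1}^n w_rC_r=\DCG_D(f,S_n),\qquad \sum_{r=1}^n w_rc_r=A_n(f).
\]
By (\ref{eq:totals}), these differ by at most $2\lambda\sum_{r=1}^n w_r=2D(1)\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:separation}]
Let $\Delta(u)=\overline y^{f_0}(1-u)-\overline y^{f_1}(1-u)$ and
\[
M(t)=\int_0^1\Delta(u)\,u^{-t}\ud u .
\]
Since $|\Delta|\le1$, differentiation under the integral shows that $M$ is holomorphic on $\operatorname{Re}t<1$. It is not identically zero. Otherwise its values at $t=0,-1,-2,\ldots$ would make $\Delta$ orthogonal to all polynomials, which are dense in $L^2[0,1]$ by the Weierstrass theorem, and $\Delta$ would vanish almost everywhere. The zeros of $M$ are therefore isolated, so $M$ has a constant nonzero sign on some real interval $(0,t_0]$ with $t_0\le1/2$. Exchanging $f_0$ and $f_1$ if necessary, assume that this sign is positive, and take $b=0$. It suffices to treat $\epsilon\le t_0$.

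We next check that truncating (\ref{eq:mixture}) at $t=\epsilon$ approximates the discount:
\begin{equation}\label{eq:truncation}
\Big|D(\lceil x\rceil)-\int_0^\epsilon x^{-t}\ud t\Big|\le2x^{-\epsilon}\qquad(x>0).
\end{equation}
Put $z=1+\lceil x\rceil$, so that $z\ge2$ and $x<z<x+2$. By (\ref{eq:mixture}),
\[
D(\lceil x\rceil)-\int_0^\epsilon x^{-t}\ud t=\frac{z^{-\epsilon}}{\log z}-\int_0^\epsilon\big(x^{-t}-z^{-t}\big)\ud t .
\]
The first term on the right lies in $[0,2x^{-\epsilon}]$. The last integrand lies in $[0,x^{-\epsilon}]$: for $x\le1$ it is at most $x^{-t}\le x^{-\epsilon}$, and for $x\ge1$ it is at most $2t\,x^{-1-t}\le x^{-\epsilon}$ by the mean value theorem. This proves (\ref{eq:truncation}).

Finally, put $x=nu$ in (\ref{eq:truncation}) and integrate against $\Delta(u)$. Since $\int_0^1 2u^{-\epsilon}\ud u\le4$, Fubini's theorem gives
\begin{equation}\label{eq:laplace}
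\bigg|\frac{A_n(f_0)-A_n(f_1)}{n^{1-\epsilon}}-\int_0^\epsilon n^{\epsilon-t}M(t)\ud t\bigg|\le4 .
\end{equation}
For each $t\in(0,\epsilon)$ the integrand is positive and increases to infinity with $n$. By monotone convergence the integral tends to infinity, so the fraction eventually exceeds $1$.
\end{proof}

\begin{remark}
The proof does not need the exact order of the gap, but (\ref{eq:laplace}) contains it. If $M(t)=a\,t^K/K!+O(t^{K+1})$ with $a\ne0$, then
\[
\frac{A_n(f_0)-A_n(f_1)}{n}=\frac{a}{\log^{K+1}n}+O\Big(\frac1{\log^{K+2}n}\Big),
\]
because $\int_0^\infty t^kn^{-t}\ud t=k!/\log^{k+1}n$. Here $a=\int_0^1\Delta(u)(-\log u)^K\ud u$ is the coefficient found in Lemma 3 of \citep{Wang13}.
\end{remark}

\end{document}
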